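# The computational value of the heredity constraint for identifying interactions in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heredity constraints are often used to avoid searching all interactions of order up to $k$ among $p$ covariates. We determine how much they save when the outcome is a censored survival time. For strongly hereditary Cox models with independent binary covariates, fixed sparsity and a small fixed lower bound $\epsilon$ on the effects, model selection takes exactly order $p^\kappa$ statistical queries in the worst case. If censoring is independent of the covariates, then $\kappa=1$ for every $k$. If the censoring hazard may vary with the covariates by a bounded amount $L>0$, then $\kappa=k$, with one exception: $\kappa=k-1$ when $k$ is even and the covariates are balanced. The exception comes from a reflection identity, which also applies to correlated covariates whose law is bounded, centrally symmetric and well conditioned. For such covariates and fixed sparsity and effect size, it yields an estimator of pairwise interactions that has the oracle property when $\log p=o(n)$ and runs in time linear in $p$. For balanced binary covariates, the query cost of pairwise selection drops from quadratic to linear at an effective sample size of $\epsilon^{-2}+L\epsilon^{-3}$, up to logarithmic factors.

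*Keywords:* Covariate-dependent censoring; Heredity; Oracle property; Statistical queries; Variable selection

## 1. Introduction

In the proportional hazards model (Cox, 1972), a subject with covariates $X=(X_1,\ldots,X_p)$ fails with hazard

$$h(t\mid X)=h_0(t)\exp\{g(X)\},\tag{1}$$

where $h_0$ is unknown. Studies of gene–gene or treatment–biomarker effects require $g$ to contain products of covariates. There are of order $p^k$ products of at most $k$ covariates, and with genomic data it may be too expensive to examine each of them even once. The usual remedy is heredity (Hamada and Wu, 1992): an interaction is present only if its lower order terms are. One then hopes to find the main effects first and to look for interactions only among them.

Choi et al. (2010) and Bien et al. (2013) built heredity into penalized regression. Wang, Shen and Thall (2014) did so for the Cox model, under censoring that is independent of failure given the covariates. They stated an oracle property for $p=o(n^{1/5})$ and asked whether this restriction could be relaxed. Their method starts from a fit of all pairwise products. General high-dimensional methods for the Cox model (Bradic et al., 2011; Huang et al., 2013; Nishiyama, 2026) allow larger $p$, but when applied to interactions they too must process every product.

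In linear regression, heredity is known to remove this cost. Hao and Zhang (2014) observed that, for centrally symmetric covariates, omitting pairwise interactions does not change the population main effects. Hao et al. (2018) used this fact to justify a two-stage Lasso, and Li and Sun (2020) adapted their path algorithm to the Cox model. The justification rests on orthogonality in least squares, which the partial likelihood does not share. In learning theory, Abbe et al. (2021) studied a related staircase property, and Joshi et al. (2024) expressed the statistical query complexity of a given sparse model through its leap exponent. These results do not say which exponents are possible for a hereditary Cox model observed under censoring.

We answer this question for independent binary covariates, and the answer depends on the censoring mechanism and on the parity of $k$. Under covariate-independent censoring, strong heredity lowers the exponent to $1$. Under bounded covariate dependence it saves nothing in the worst case, unless $k$ is even and the covariates are balanced, in which case it saves exactly one power of $p$. For pairwise interactions this is the difference between quadratic and linear cost. We construct an estimator that achieves this saving for bounded, symmetric, well conditioned covariates, with the oracle property in exponentially high dimension. For balanced binary covariates we also find the sample size that the saving requires. The lower bounds on exponents concern statistical query algorithms. For unrestricted algorithms we give a reduction from sparse parity with noise.

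## 2. Reflection estimating equations under the heredity constraint

We observe $n$ independent copies of $(X,\widetilde T,\delta)$, where $\widetilde T=\min(T,C)$ and $\delta=I(T\le C)$. The failure time $T$ and censoring time $C$ are independent given $X\in[-1,1]^p$. We call $(\widetilde T,\delta)$ the outcome. For $B\subset\{1,\ldots,p\}$ write $x^B=\prod_{j\in B}x_j$. In (1), let $g=g_\theta$, where

$$g_\theta(x)=\sum_{1\le|B|\le k}\theta_Bx^B .\tag{2}$$

The aim is to find $\mathcal S=\{B:\theta_B\ne0\}$. We suppose that $|\mathcal S|\le s$, that $|\theta_B|\ge\epsilon$ on $\mathcal S$, and that $\|\theta\|_1\le K$.

The model is *strongly hereditary* if every nonempty subset of a member of $\mathcal S$ is in $\mathcal S$. It is *weakly hereditary* if every member of $\mathcal S$ contains some $j$ with $\{j\}\in\mathcal S$. For $k=2$, the strongly hereditary models are those of Wang et al. (2014).

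Let $H_0(t)=\int_0^th_0$ and $G(t\mid x)=P(C\ge t\mid X=x)$. We measure the dependence of censoring on the covariates by a number $L$ such that

$$G(t\mid x)\le e^{LH_0(t)}G(t\mid x')\quad\text{for all }t,x,x'.\tag{3}$$

This holds if the censoring hazards of any two subjects differ by at most $Lh_0(t)$. Thus $L=0$ means covariate-independent censoring. We write $L=\infty$ when (3) is not imposed.

Let $Q$ be the law defined by $Q\phi=E\{\phi(X)e^{g(X)}\}/Ee^{g(X)}$. For finite $L$, this is the limiting covariate law of the earliest failures. Split $g=g_{\rm odd}+g_{\rm even}$ according to the parity of $|B|$. If $X$ and $-X$ have the same law, then

$$Q\big(X^Be^{-g_{\rm odd}}\big)=E\big(X^Be^{g_{\rm even}}\big)/Ee^{g}=0\qquad\text{for odd }|B|.\tag{4}$$

This reflection identity determines $g_{\rm odd}$ without reference to $g_{\rm even}$. When $k=2$ it is a system of $p$ equations for the $p$ main effects. The use of a reciprocal exponential weight is borrowed from the interaction screening method for Ising models (Vuffray et al., 2016).

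Let $\psi(z)=-e^{-z}$ for $|z|\le K$, continued along its tangent lines outside this interval. The first estimating function is

$$U_{1,B}(\vartheta)=Q\big[X^B\psi\{g_\vartheta(X)\}\big],\tag{5}$$

where $B$ and the coordinates of $\vartheta$ range over the sets of odd size at most $k$.

We estimate $Q$ by extrapolating to time zero. Inference from short durations is familiar in frailty models (Horowitz, 1999), as are kernels built from Legendre polynomials $P_l$ (Tsybakov, 2009). For an integer $D$ and a bandwidth $b$, put

$$W(v)=\frac{I(0\le v\le b)}{b}\sum_{l=0}^{D-1}(2l+1)P_l(1-2v/b),\qquad w_i=\delta_i\int_{\widehat\Lambda(\widetilde T_i-)}^{\widehat\Lambda(\widetilde T_i)}W(v)\,dv,\tag{6}$$

where $\widehat\Lambda$ is the Nelson–Aalen estimator that ignores covariates. Replacing $Q\phi$ by $\sum_iw_i\phi(X_i)$ in (5) defines $\widehat U_1$.

The second estimating function compares two independent subjects, as in the paired partial likelihood (Holt and Prentice, 1974):

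$$U_{2,B}(\vartheta)=E\Big[\delta I(\widetilde T\le\widetilde T')\,(X^B-X'^B)\,\psi\Big\{\frac{g_\vartheta(X)-g_\vartheta(X')}2\Big\}\Big].\tag{7}$$

Its estimate $\widehat U_2$ is an average over disjoint pairs.

Stage 1 of the procedure finds a sparse approximate root of $U_1$ and keeps the covariates that have a main effect. Stage 2 finds a sparse approximate root of $U_2$ among the terms containing at least one kept covariate, and thresholds it to obtain $\widehat{\mathcal S}$. Finally, $\hat\theta$ is the ordinary partial likelihood estimator in the model $\widehat{\mathcal S}$. Section 4 gives the details.

## 3. Theoretical properties

The regularity conditions (C1)–(C3) are listed in Appendix 1. They comprise the bounds on $\theta$ given above, eigenvalues in $[1/K,K]$ for the covariance matrix of the products $X^B$, and a non-negligible follow-up period for every covariate value. Let $k^\circ$ be the largest odd integer not exceeding $k$.

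**Theorem 1.** *Assume (C1)–(C3), weak heredity, and (3) with $L\le K$. Suppose that $X$ and $-X$ have the same law. There are a constant $M=M(K)$ and tuning parameters depending only on $(K,s,\epsilon,L)$ such that, if $0<\xi<1$ and*

$$n\ge M\Big(\frac{s}{\epsilon^2}+\frac{Ls^{3/2}}{\epsilon^3}\Big)\log^4\Big(\frac1\epsilon\Big)\log\Big(\frac{p^k}{\xi\epsilon}\Big),\tag{8}$$

*then the following hold.*

(i) *(Oracle property) With probability at least $1-\xi$, we have $\widehat{\mathcal S}=\mathcal S$, so that $\hat\theta$ is the partial likelihood estimator in the true model.*

(ii) *(Cost) Computing $\widehat{\mathcal S}$ takes at most $Mn(kp^{k^\circ}+ksp^{k-1}+\log n)$ operations.*

*Under (C1)–(C3) alone, Stage 2 applied to all terms satisfies (i), with the term containing $L$ removed from (8), and takes at most $Mnkp^k$ operations.*

For fixed $k,s,\epsilon$ and $K$, selection is therefore consistent whenever $\log p=o(n)$. The estimator inherits any limit law of the oracle estimator, including the normal limit of Andersen and Gill (1982). For $k=2$ the cost is linear in $p$.

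To ask whether the cost can be reduced, we use statistical queries (Kearns, 1998; Feldman et al., 2017). A *query algorithm of accuracy $m$* is told the law of $X$ and the marginal law of the outcome. It adaptively submits bounded functions $\phi$ of two independent observations. For each, it receives an arbitrary number within $\{\operatorname{var}(\phi)/m\}^{1/2}$ of $E\phi$. Thus $m$ plays the role of a sample size. The algorithm may be randomized and may compute without limit between queries.

For the remaining theorems, the covariates are independent centered binary variables:

$$P(X_j=1)=\frac{\nu}{1+\nu},\qquad P(X_j=-\nu)=\frac1{1+\nu},\qquad 0<\nu\le1.\tag{9}$$

They are *balanced* if $\nu=1$. Fix $k\ge2$, $s\ge2^{k+1}$ and $K\ge\max(100,\nu^{-k})$, so that (C2) holds, and let $p\ge k+2$. Consider all strongly hereditary models satisfying (C1), (C3) and (3). Let $N_p(m)$ be the least number of queries with which an algorithm of accuracy $m\ge1$ finds $\mathcal S$ with probability at least $2/3$, for every such model and all admissible answers.

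**Theorem 2.** *In the setting (9), fix $L\in[0,K]\cup\{\infty\}$ and define*

$$\kappa=\begin{cases}1,& L=0,\\ k-1,& 0<L\le K,\ \nu=1\text{ and }k\text{ even},\\ k,&\text{otherwise.}\end{cases}$$

*For every sufficiently small fixed $\epsilon$, there are $c,M>0$, not depending on $p$ or $m$, such that*

$$N_p(m)\ge cp^\kappa/m\ \text{ for all }m\ge1,\qquad N_p(m)\le Mp^\kappa\ \text{ for all }m\ge M.$$

*If $\nu=1$ and heredity is not assumed, the same bounds hold with $\kappa=k$ for every $L$.*

For balanced covariates and bounded dependence, the exponents at orders $2,3,4,5,6,\ldots$ are thus $1,3,3,5,5,\ldots$, matching Theorem 1(ii). The cases $\nu<1$ and $L=\infty$ show that the saving needs both the symmetry and the bound on $L$. When $L>0$ the upper bounds use only weak heredity, so the two forms of heredity have the same exponent.

The next theorem shows that the term $L\epsilon^{-3}$ in (8) is also needed.

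**Theorem 3.** *In the setting (9), let $\nu=1$, let $k$ be even and let $0\le L\le K$, with $L>0$ if $k\ge4$. Put $m_*=\epsilon^{-2}+L\epsilon^{-3}$. There are $\epsilon_0,c,M>0$ such that, for $\epsilon\le\epsilon_0$:*

(i) *if $m\ge M\epsilon^{-2}$, then $N_p(m)\le Mp^k\log(1/\epsilon)$;*

(ii) *if $m\le cm_*$, then $N_p(m)\ge cp^k/m$;*

(iii) *if $m\ge Mm_*\log^3(1/\epsilon)$, then $N_p(m)\le Mp^{k-1}\log(1/\epsilon)$.*

*For $k=2$ the constants depend only on $(s,K)$. For $k\ge4$ they also depend on $(k,L)$.*

Take $k=2$ and $p$ large relative to $m$. In the range $\epsilon^{-2}\ll m\ll L\epsilon^{-3}$, the model can be identified, but only with a number of queries quadratic in $p$. This range is empty when censoring does not depend on the covariates.

Our last result applies to all algorithms. In the *sparse parity problem* one observes copies of $(Z,Y)$, where $Z$ is uniform on $\{-1,1\}^p$, $Y\in\{-1,1\}$ and $E(Y\mid Z)=\varrho Z^S$. The constant $\varrho\in(0,1)$ is known, and the task is to find the set $S$ of size $k$.

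**Theorem 4.** *Fix $k\ge2$, $\nu<1$, $L>0$ and $\varrho$. There is a randomized map, using $O(p)$ operations and not depending on $S$, that turns $(Z,Y)$ into one observation from a strongly hereditary Cox model of order $k$. This model has covariates (9) and active covariates $S$, and satisfies (3) and (C1)–(C3) with constants free of $p$. The same holds for $\nu=1$, with order $2k$ and $2p$ covariates, of which the pairs indexed by $S$ are active.*

Hence a nearly linear time method for hereditary pairwise Cox models with unbalanced covariates would solve the case $k=2$, known as the light bulb problem, in nearly linear time. Fast matrix multiplication improves on exhaustive search for these parity problems (Valiant, 2015), so we do not claim the exact exponents of Theorem 2 for unrestricted algorithms.

The proofs are given in Appendices 2–5.

## 4. Computational algorithm

Both stages use iterative hard thresholding (Blumensath and Davies, 2009), with the enlarged sparsity level of Jain et al. (2014). Let $\mathcal H_d$ keep the $d$ entries of a vector that are largest in absolute value and set the rest to zero. Appendix 2 specifies a constant $\mu_2$ and the tuning parameters

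$$d\asymp s,\qquad J\asymp D\asymp\log(1/\epsilon),\qquad b\asymp\min\{1,\epsilon/(LD\sqrt s)\}.$$

*Step* 1. Form $2J$ disjoint folds of $n_1=\lfloor n/(2J)\rfloor$ subjects.

*Step* 2. Index $\vartheta$ by the sets of odd size at most $k$, and start at $\vartheta=0$. For each of the first $J$ folds in turn, compute (6) and $\widehat U_1$ from that fold, and replace $\vartheta$ by $\mathcal H_d\{\vartheta-\widehat U_1(\vartheta)/\mu_2\}$.

*Step* 3. Set $\widehat V=\{j:|\vartheta_{\{j\}}|>\epsilon/2\}$.

*Step* 4. Index $\vartheta$ by the sets of size at most $k$ that meet $\widehat V$, and restart at zero. Repeat the iteration on the remaining folds, using $\widehat U_2$.

*Step* 5. Set $\widehat{\mathcal S}=\{B:|\vartheta_B|>\epsilon/2\}$, and fit this model to all $n$ subjects by partial likelihood.

Each subject is used in only one iteration. The final fit has at most $d$ terms.

## 5. A numerical example

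Take two independent biomarkers of prevalence $1/4$, so that $\nu=1/3$, with the following constant hazards.

| Positive biomarkers | Failure hazard | Censoring hazard |
|---|---|---|
| Neither | 1.1 | 1.9 |
| Exactly one | 0.7 | 2.3 |
| Both | 1.9 | 1.1 |

To three decimals, $g=-0.067X_1-0.067X_2+0.816X_1X_2$, which is strongly hereditary. The two hazards always sum to 3, so $\widetilde T$ is independent of $(X,\delta)$. The failure hazard equals $1+0.9X_1X_2$, so $P(\delta=1\mid X_j)=1/3$ for each $j$. Each biomarker is therefore exactly independent of the outcome. Heredity holds on the log hazard scale, but censoring leaves only the hazard scale visible. On that scale the model is purely epistatic in the sense of Culverhouse et al. (2002).

Symmetry rules out this construction at even orders. Suppose that $k$ is even and $E(X^Be^g)=0$ for $1\le|B|<k$. Then

$$0=E(g_{\rm odd}e^g)=E(e^{g_{\rm even}}g_{\rm odd}\sinh g_{\rm odd}),$$

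so $g_{\rm odd}=0$ and there are no main effects. Appendix 4 shows that there is no such obstruction at odd orders, and that at even orders censoring can overcome it after a delay of order $\epsilon$.

## 6. Discussion

Conditionally independent censoring can be ignored when the partial likelihood of the correct model is maximized. Our results show that it cannot be ignored in the search for that model, where it can decide whether heredity reduces the cost at all.

Theorem 1 addresses the high-dimensional question of Wang et al. (2014) with a new estimator, and makes no claim about their penalized estimator. It requires bounded covariates, its tuning uses $s$, $\epsilon$, $L$ and $K$, and its constants grow rapidly with $K$. We have not studied its finite-sample performance. The lower bounds are worst-case statements, so they leave room for faster methods under additional assumptions that exclude cancellations like the one in Section 5.

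## Appendix 1: Regularity conditions

Let $K\ge2$, $0<\epsilon\le1/2$ and $1\le s\le K/\epsilon$. The last inequality loses no generality under (C1).

(C1) At most $s$ coefficients are nonzero, each of these has absolute value at least $\epsilon$, and $\|\theta\|_1\le K$.

(C2) $X\in[-1,1]^p$, and $K^{-1}\|v\|_2^2\le\operatorname{var}\{g_v(X)\}\le K\|v\|_2^2$ for every coefficient vector $v$.

(C3) There is a time $\tau$ with $1/K\le H_0(\tau)<\infty$ and $G(\tau\mid x)\ge1/K$ for all $x$.

In Appendices 2 and 3 we decrease $\tau$ so that $H_0(\tau)=1/K$. Note that $|g|\le K$. Put

$$R(t\mid x)=P(\widetilde T\ge t\mid X=x)=G(t\mid x)\exp\{-H_0(t)e^{g(x)}\}.$$

Then $R(\tau\mid x)\ge K^{-1}\exp(-e^K)$, and

$$P(\widetilde T\in dt,\delta=1\mid X=x)=e^{g(x)}R(t\mid x)\,dH_0(t).\tag{10}$$

## Appendix 2: Proof of Theorem 1

In this appendix, all constants, including those implicit in $\lesssim$, depend only on $K$. We use the bounds $e^{-K}\le\psi'\le e^K$ and $|\psi(z)|\le e^K(1+|z|)$.

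**Lemma 1.** *If $X$ and $-X$ have the same law, then $U_1$ vanishes at the coefficient vector of $g_{\rm odd}$. For any index set containing $\mathcal S$, $U_2$ vanishes at $\theta$. In both cases the Jacobian is everywhere symmetric, with eigenvalues between constants $0<\mu_1\le\mu_2$.*

*Proof.* The first claim is (4), since $|g_{\rm odd}|\le K$. The Jacobian of $U_1$ is symmetric with quadratic form $Q\{\psi'(g_\vartheta)g_v^2\}$. This is within a factor $e^{3K}$ of $Eg_v^2$, which equals $\operatorname{var}(g_v)$ because $g_v$ is odd. Now apply (C2).

By (10),

$$E\{\delta I(\widetilde T\le\widetilde T')\mid X,X'\}=e^{g(X)}\Omega(X,X'),\qquad\Omega(x,x')=\int R(t\mid x)R(t\mid x')\,dH_0(t).$$

This conditional probability is bounded below by a positive constant, by (C3). Since $\Omega$ is symmetric, exchanging $X$ and $X'$ gives

$$U_{2,B}(\theta)=-E\big[\Omega(X,X')e^{\{g(X)+g(X')\}/2}(X^B-X'^B)\big]=0.$$

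The Jacobian of $U_2$ is symmetric, and its quadratic form is within constant factors of $E\{g_v(X)-g_v(X')\}^2=2\operatorname{var}(g_v)$. ∎

**Lemma 2.** *Assume (3) with $L\le K$. There are constants $b_0,c>0$ with the following property. Let $b\le b_0$, $1\le z\le cn_1$ and $|\phi|\le1$. For a fold of size $n_1$, with probability at least $1-6e^{-z}$,*

$$\Big|\sum_iw_i\phi(X_i)-Q\phi\Big|\lesssim D\Big\{2^{-D}+Lb+\Big(\frac z{n_1b}\Big)^{1/2}\Big\}.$$

*Proof.* Orthogonality of the Legendre polynomials gives $\int Wq=q(0)$ for every polynomial $q$ of degree less than $D$. It also gives $\int W^2=D^2/b$, whence $\int|W|\le D$.

*Analytic extrapolation.* Define

$$\Psi(h)=-\log Ee^{-he^g},\qquad F(h)=\frac{E(\phi e^ge^{-he^g})}{E(e^ge^{-he^g})}.$$

On the complex disc $|h|\le e^{-K}/4$ we have $|e^{-he^g}-1|\le1/3$. So both functions are analytic there and bounded by 2. Also $\Psi(0)=0$ and $\Psi'(0)\ge e^{-K}$. Cauchy's estimate and Rouché's theorem give a constant $\rho>0$ such that $\Psi$ has an analytic inverse mapping $|v|\le\rho$ into this disc.

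The function $f=F\circ\Psi^{-1}$ is bounded by 2 and satisfies $f(0)=Q\phi$. On $[0,\rho/2]$ it has a bounded derivative and lies within $4\cdot2^{-D}$ of its Taylor polynomial of degree $D-1$. Hence, for $b\le\rho/2$,

$$\Big|\int Wf-Q\phi\Big|\lesssim D2^{-D}.\tag{11}$$

*The effect of censoring.* Let $y(t)=P(\widetilde T\ge t)$, $N(t)=P(\widetilde T\le t,\delta=1)$ and $\Lambda(t)=\int_0^tdN/y$. Let $Q_t$ be the law of $X$ given an observed failure at $t$. By (10), $\Lambda$ is continuous on $[0,\tau]$, and

$$\frac{d\Lambda}{dH_0}=\frac{E(e^gR)}{ER}\in[e^{-K},e^K],\qquad Q_t\phi=\frac{E(\phi e^gR)}{E(e^gR)}.$$

Let $t\le\tau$ and $h=H_0(t)$, so that $Lh\le1$. By (3), $|Q_t\phi-F(h)|\le e^{Lh}-1$. Also $d\Lambda/dH_0$ is within a factor $e^{Lh}$ of $\Psi'(h)$, and so $\Lambda(t)$ is within a factor $e^{Lh}$ of $\Psi(h)$. Since $h\le e^K\Lambda(t)$, we obtain

$$|Q_t\phi-f\{\Lambda(t)\}|\lesssim L\Lambda(t)\qquad\text{if }t\le\tau\text{ and }\Lambda(t)\le\rho/6.\tag{12}$$

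Take $b_0=\frac12\min(\rho/6,e^{-K}/K)$. Then $\Lambda(\tau)\ge2b_0$.

*Sampling error.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2z}$ the probability that an empirical distribution function has uniform error above $(z/n_1)^{1/2}$. So, with probability at least $1-4e^{-z}$, the empirical versions $\widehat N$ and $\hat y$ are both this close to $N$ and $y$. We work on this event, which depends only on the outcomes.

For small $c$, $\hat y(\tau)$ is bounded below, so the jumps of $\widehat\Lambda$ on $[0,\tau]$ are $\lesssim1/n_1$. Write

$$\widehat\Lambda-\Lambda=\int(1/\hat y-1/y)\,d\widehat N+\int y^{-1}\,d(\widehat N-N).$$

The function $1/y$ is monotone and bounded on $[0,\tau]$. Integrating the last term by parts gives $\omega:=\sup_{t\le\tau}|\widehat\Lambda-\Lambda|\lesssim(z/n_1)^{1/2}$. For small $c$ we have $\omega\le b_0$.

The jump intervals of $\widehat\Lambda$ up to time $\tau$ therefore cover $(0,b]$. If $v\le b$ lies in the interval of the failure time $t(v)$, then $|\Lambda\{t(v)\}-v|\le\omega$. Given the outcomes, the $X_i$ are independent, and the conditional mean of $\sum_iw_i\phi(X_i)$ is $\int W(v)Q_{t(v)}\phi\,dv$. By (11), (12) and $L\le K$, its distance from $Q\phi$ is $\lesssim D(2^{-D}+Lb+\omega)$.

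Finally, the Cauchy–Schwarz inequality on each interval gives $\sum_iw_i^2\lesssim D^2/(n_1b)$. Hoeffding's inequality, applied conditionally, completes the proof. ∎

**Lemma 3.** *Let $U$ be either function in Lemma 1, with root $\theta^*$. There are a constant $c_0>0$ and integers $d\asymp s$ and $J\asymp\log(1/\epsilon)$ with the following property. Put $\Delta=c_0\epsilon/\sqrt s$. If*

$$\|\widehat U(\vartheta)-U(\vartheta)\|_\infty\le\Delta(1+\|\vartheta\|_1)\tag{13}$$

*at each of the $J$ iterations, then the last iterate is within $\epsilon/4$ of $\theta^*$ in Euclidean norm.*

*Proof.* Let $\lambda=\mu_1/\mu_2$ and $d=s+\lceil4s/\lambda^2\rceil$. Let $S$ be the support of $\theta^*$. For the current iterate $\vartheta$, put $r=\|\vartheta-\theta^*\|_2$ and $v=\vartheta-\widehat U(\vartheta)/\mu_2$. Let $I$ be the set of entries of $v$ that are kept. A subscript set indicates that all other entries are set to zero.

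By Lemma 1, $\|\vartheta-U(\vartheta)/\mu_2-\theta^*\|_2\le(1-\lambda)r$. Since $|I\cup S|\le2d$ and $\|\vartheta\|_1\le K+\sqrt{2d}\,r$,

$$\|v_{I\cup S}-\theta^*\|_2\le(1-\lambda)r+\mu_2^{-1}\sqrt{2d}\,\Delta\,(1+K+\sqrt{2d}\,r).$$

If $S\setminus I$ is nonempty, then $I\setminus S$ has at least $d-s$ elements. On them $\theta^*$ vanishes, and $|v|$ is at least as large as anywhere on $S\setminus I$. Thus

$$\|v_{S\setminus I}\|_2\le\{s/(d-s)\}^{1/2}\|v_{I\cup S}-\theta^*\|_2\le(\lambda/2)\|v_{I\cup S}-\theta^*\|_2 .$$

The new error $r^+=\|v_I-\theta^*\|_2$ therefore satisfies $r^+\le(1-\lambda/2)r+M_1\sqrt s\,\Delta+M_1s\Delta r$ for a constant $M_1$. We have $s\Delta\le c_0s\epsilon\le c_0K$. For small $c_0$ it follows that

$$r^+\le(1-\lambda/4)r+\lambda\epsilon/32 .$$

After $J$ steps the error is at most $(1-\lambda/4)^JK+\epsilon/8$, which gives the claim. ∎

To prove Theorem 1, note that $\Delta\gtrsim\epsilon^{3/2}$. Take $D=\lceil M_2\log(1/\epsilon)\rceil$ and $b=\min\{b_0,c_1\Delta/(LD)\}$, with $M_2$ large and $c_1$ small. Put $z=\log(12Jp^k/\xi)$.

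Each iterate is independent of the fold used to update it. Apply Lemma 2 conditionally to

$$\phi(x)=x^B\psi\{g_\vartheta(x)\}/\{e^K(1+\|\vartheta\|_1)\}.$$

A given coordinate of $\widehat U_1$ then satisfies (13) with probability at least $1-6e^{-z}$, provided that $n_1$ exceeds a large multiple of

$$\frac{zD^2}{b\Delta^2}\lesssim z\Big(\frac{sD^2}{\epsilon^2}+\frac{Ls^{3/2}D^3}{\epsilon^3}\Big).\tag{14}$$

This follows from (8). For $\widehat U_2$, Hoeffding's inequality gives the same conclusion once $n_1$ exceeds a large multiple of $z/\Delta^2$. There are at most $p^k$ coordinates, so (13) holds at all $2J$ iterations with probability at least $1-\xi$.

On this event, Lemma 3 shows that $\widehat V$ is the set of covariates with a main effect. By weak heredity, the index set in Step 4 contains $\mathcal S$. A second application of Lemma 3 gives $\widehat{\mathcal S}=\mathcal S$, proving (i).

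The two stages have at most $p^{k^\circ}$ and $dp^{k-1}$ coordinates. Each coordinate costs $O(k)$ operations per subject, and thresholding takes linear time. Sorting the outcomes and computing (6) by the Legendre recurrence costs $O(D+\log n)=O(\log n)$ per subject. This proves (ii). The analysis of $U_2$ used neither symmetry nor (3), which proves the last assertion. ∎

## Appendix 3: Proof of the upper bounds in Theorems 2 and 3

A coordinate of $U_2(\vartheta)$ is the mean of a query with standard deviation $\lesssim1+\|\vartheta\|_1$. So (13) holds when $m$ exceeds a large multiple of $s/\epsilon^2$. By Lemma 3, Stage 2 on all terms finds $\mathcal S$ with at most $Jp^k$ queries, for any $L$ and without heredity. This proves Theorem 3(i) and every upper bound with $\kappa=k$.

Next let $\nu=1$ and $L\le K$. The algorithm knows $y$ and $\Lambda$, so it can use the weight $w=\delta W\{\Lambda(\widetilde T)\}/y(\widetilde T)$. This weight vanishes for $\widetilde T>\tau$. For $|\phi|\le1$,

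$$E\{w\phi(X)\}=\int W\{\Lambda(t)\}\,Q_t\phi\;d\Lambda(t),\qquad Ew^2\lesssim D^2/b .$$

By (11) and (12), the answer to the query $w\phi(X)$ differs from $Q\phi$ by $\lesssim D\{2^{-D}+Lb+(mb)^{-1/2}\}$. Thus (13) holds in both stages when $m$ exceeds a large multiple of the right side of (14) with $z=1$. For even $k$ the two stages use at most $J(1+d)p^{k-1}$ queries. This proves Theorem 3(iii) and the upper bound with $\kappa=k-1$.

Finally let $L=0$, and assume strong heredity. An inactive covariate satisfies $E\{X_jI(\widetilde T\ge t)\}=0$ for every $t$. An active one satisfies $|E(X_jg)|=\nu|\theta_{\{j\}}|\ge\epsilon/K$.

Put $h_1=e^{-2K}/K$. The functions $v\mapsto e^{-hv}$, $0\le h\le h_1$, span a dense subspace of the continuous functions on $[e^{-K},e^K]$. Indeed, $\{(1-e^{-hv})/h\}^l\to v^l$ uniformly as $h\downarrow0$, so the closed span contains the polynomials. Approximate $\log v$ within $\epsilon/(2K)$ by one fixed finite combination, and substitute $v=e^g$. This gives $\rho_1=\rho_1(\epsilon,K)>0$ such that every active covariate satisfies

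$$\max_{0\le h\le h_1}|E(X_je^{-he^g})|\ge\rho_1 .$$

For an integer $l_0$ and $0\le l\le l_0$, let $t_l$ be the first time at which $\Lambda=le^{-K}/(Kl_0)$. Then $t_{l_0}\le\tau$ and $H_0(t_{l_0})\ge h_1$, and successive values $H_0(t_l)$ differ by at most $1/l_0$. The expectation in the last display is $e^K$-Lipschitz in $h$, and $G(t_l)\ge1/K$. For a large constant $l_0$, every active covariate therefore satisfies

$$\max_l|E\{X_jI(\widetilde T\ge t_l)\}|\ge\rho_1/(2K).$$

For large $m$, these $(l_0+1)p$ queries identify the active covariates. There are at most $s$ of them, and Stage 2 on their products uses a number of queries that does not depend on $p$. ∎

## Appendix 4: Proof of the lower bounds in Theorems 2 and 3

The following lemma is the usual orthogonality argument for statistical queries (Feldman et al., 2017; Joshi et al., 2024), adapted to pairs of observations and to small low-order components. Under (9), the functions $\chi_B=X^B/\nu^{|B|/2}$ form an orthonormal basis.

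**Lemma 4.** *Let $f(o\mid x_1,\ldots,x_r)$ be a conditional density of the outcome that is invariant under permutations of $x_1,\ldots,x_r$ and satisfies $1/A\le f\le A$. Put $f_l(o)=E\{f(o\mid X)\chi_{\{1,\ldots,l\}}\}$. Let $1\le\kappa\le r$, and suppose that $\int f_l^2\le\iota$ for $1\le l<\kappa$. For a set $S$ of $r$ indices, let $P_S$ be the law in which the outcome depends through $f$ on the covariates in $S$. There is $c=c(A,r)>0$ such that, if $m\iota\le c$ and $p\ge\max(3,r+1)$, then finding $S$ with probability at least $2/3$ requires at least $cp^\kappa/m$ queries.*

*Proof.* All the laws $P_S$ have the same two marginals. Let $P_0$ be their product, and put $\Xi_B=\chi_Bf_{|B|}/f_0$ for $|B|\le r$. Then $dP_S/dP_0=\sum_{B\subset S}\Xi_B\ge A^{-2}$. The functions $\Xi_B$ are orthogonal in $L^2(P_0)$. Their norms are at most $A^2$, and at most $(A\iota)^{1/2}$ when $1\le|B|<\kappa$.

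Let $\phi$ be a query with variance $\sigma^2$ under $P_0^2$. Its variance under $P_S^2$ is at least $A^{-4}\sigma^2$, and

$$P_S^2\phi-P_0^2\phi=\sum_{B,B'\subset S,\ B\cup B'\ne\emptyset}\langle\phi,\Xi_B\otimes\Xi_{B'}\rangle .$$

Call $(B,B')\ne(\emptyset,\emptyset)$ *large* if its inner product exceeds $4^{-r}A^{-2}\sigma/\sqrt m$ in absolute value. The answer $P_0^2\phi$ is admissible under $P_S$ unless $S\supset B\cup B'$ for some large pair.

If $m\iota$ is small, the Cauchy–Schwarz inequality shows that every large pair has $|B\cup B'|\ge\kappa$. By Bessel's inequality there are at most $M_1m$ large pairs, where $M_1=M_1(A,r)$. So the answer $P_0^2\phi$ is admissible for all but a fraction $M_1m(r/p)^\kappa$ of the sets $S$.

Give this answer whenever it is admissible, and the true mean otherwise. Fix the random seed of an algorithm that makes $N$ queries. For all but a fraction $NM_1m(r/p)^\kappa$ of the sets $S$, it receives the same answers and gives the same output. That output is correct for at most one of the $\binom pr\ge3$ sets. Averaging over $S$ and the seed gives $2/3\le1/3+NM_1m(r/p)^\kappa$. ∎

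We now construct the models. Each has a failure hazard $u(x)\in[1/2,2]$ that is constant in time and depends on $r\le k+1$ covariates. The constant term of $\log u$ is absorbed into $h_0$, so $h_0\ge1/2$. Everyone still at risk is censored at time 1.

We specify $R(t\mid x)$ on $(0,1]$ and take the censoring hazard to be $h_C=-\partial_t\log R-u$. Except in one case noted below, $R(0+\mid x)=1$. The outcome density $f$ then has three parts:

$$uR\ \text{ for failures},\qquad h_CR=-\partial_tR-uR\ \text{ for censoring in }(0,1),\qquad R(1\mid x)\ \text{ at time }1.\tag{15}$$

Put $L_1=\min(L,1)$. In every model, $h_C$ will be within $L_1/4$ of the constant 1 or of the constant 2, and $R\ge1/100$. These properties imply (3), condition (C3) with $\tau=1$, and the density bounds of Lemma 4 with $A=200$. All $r$ covariates will be active, so finding $\mathcal S$ entails finding $S$.

**Model A: covariate-independent censoring.** Take $h_C=1$. The choice $u=\exp(\epsilon x_1)$ is strongly hereditary and gives the lower bound with $\kappa=1$. For $\nu=1$, the choice $u=\exp(\epsilon x_1\cdots x_k)$ makes $f$ a function of $x_1\cdots x_k$ alone. Then $\iota=0$ with $\kappa=k$, which proves the lower bound without heredity.

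**Model B: $\nu<1$ and $L>0$.** Let $r=k$, $u=1+ax_1\cdots x_k$ and $R=e^{-3t}$, so that $h_C=3-u$. Since $x_j^2=\nu+(1-\nu)x_j$,

$$\log u=a\prod_{j=1}^kx_j-\frac{a^2}2\prod_{j=1}^k\{\nu+(1-\nu)x_j\}+O(a^3).$$

For small $a>0$, every coefficient is nonzero and $|h_C-2|\le L_1/4$. Fix such an $a$. The model is strongly hereditary and satisfies (C1) for all small $\epsilon$. The functions in (15) have components of orders $0$ and $k$ only. Lemma 4 applies with $\iota=0$ and $\kappa=k$.

**Model C: $\nu=1$ and $L>0$.** Let $r=k+1$, and put

$$\pi=x_1\cdots x_r,\qquad\Sigma=x_1+\cdots+x_r,\qquad v=a\Sigma+\zeta .$$

Since $\pi^2=1$,

$$\log(1+\pi v)=-\sum_{i\ge2\ \rm even}\frac{v^i}i+\pi\sum_{i\ \rm odd}\frac{v^i}i .$$

Let $\gamma_l(a,\zeta)$ be the common coefficient of the terms of order $l$ in this function. It is analytic near $(0,0)$.

Multiplication by $\pi$ sends a term of order $l$ to one of order $r-l$. Moreover, $E(X_1\cdots X_l\Sigma^i)$ vanishes unless $i-l$ is even and nonnegative, and it equals $l!$ when $i=l$. Hence, for $1\le l\le r$,

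$$\gamma_l(a,0)=-I(l\text{ even})\,(l-1)!\,a^l\{1+O(a^2)\}+I(r-l\text{ odd})\,(r-l-1)!\,a^{r-l}\{1+O(a^2)\},\tag{16}$$

$$\partial_\zeta\gamma_l(a,0)=-I(l\text{ odd})\,l!\,a^l\{1+O(a^2)\}+I(r-l\text{ even})\,(r-l)!\,a^{r-l}\{1+O(a^2)\},\tag{17}$$

where a term is absent when its indicator is zero. Note also that $1+\pi v$ has components of orders $0$, $k$ and $k+1$ only.

*Odd $k$.* Here $r$ is even, so exactly one term of (16) is present for each $l$. For small $a>0$ we therefore have $|\gamma_l(a,0)|\ge a^k/2$ when $l\le k$, while $\gamma_r(a,0)=O(a^{k+1})$. Since $\partial_\zeta\gamma_r(0,0)=1$, the implicit function theorem gives $\zeta=O(a^{k+1})$ with $\gamma_r(a,\zeta)=0$. This changes the other coefficients by $O(a^{k+1})$, so they remain nonzero.

Fix a small $a$, and take $u=1+\pi v$ and $R=e^{-3t}$. Then $\log u$ has order $k$ and contains every term of order at most $k$ in $x_1,\ldots,x_r$. It is strongly hereditary and satisfies (C1) for small $\epsilon$, and $|h_C-2|\le L_1/4$. Lemma 4 applies with $\iota=0$ and $\kappa=k$.

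For even $k\ge4$, the model of order $k-1$ just constructed gives the lower bound with $\kappa=k-1$. For $k=2$, Model A does so.

*Even $k$.* Now $r$ is odd, so the exponents $l$ and $r-l$ differ, and the two terms in (16) or (17) cannot cancel for small $a$. Fix $0<a\le L_1/(16r)$ so small that

- $\gamma_l(a,0)\ne0$ for even $l$, and
- $\gamma_l(a,0)=0\ne\partial_\zeta\gamma_l(a,0)$ for odd $l$.

Take $\zeta=M_1\epsilon$ with a large constant $M_1$. For small $\epsilon$, we have $|\gamma_l(a,\zeta)|\ge\epsilon$ for all $l\le k$, and $\eta:=\tanh\gamma_r(a,\zeta)=O(\epsilon)$. Define

$$u=\frac{1+\pi v}{1+\eta\pi}.$$

Since $\log(1+\eta\pi)=\frac12\log(1-\eta^2)+\gamma_r\pi$, the denominator removes the term of order $r$ and changes no other nonconstant term. So $\log u$ is strongly hereditary of order $k$ and satisfies (C1). Also $|u-1|\le L_1/8$ for small $\epsilon$.

Choose $t_0=M_2\epsilon$ with $|\eta|/t_0\le L_1/16$, and put

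$$\eta(t)=\eta\min(t/t_0,1),\qquad R=e^{-3t}\{1+\eta(t)\pi\}.$$

Then $h_C=3-u-\eta'(t)\pi/\{1+\eta(t)\pi\}$ is within $L_1/4$ of 2. Both $R$ and $\partial_tR$ have components of orders $0$ and $r$ only. The function $uR$ equals $e^{-3t}(1+\pi v)$ for $t\ge t_0$, and differs from it by $O(\epsilon)$ for $t<t_0$. By (15), Lemma 4 applies with $\kappa=k$ and $\iota=O(\epsilon^2t_0)=O(\epsilon^3)$. This proves Theorem 3(ii) for $k\ge4$.

If $L=\infty$, take instead $R=\frac12e^{-3t}(1+\eta\pi)$ on $(0,1]$, so that $h_C=3-u$. Censoring now has mass $(1-\eta\pi)/2$ at time zero, which adds a fourth part to (15). None of the four parts has a component of order $1,\ldots,k-1$. So $\iota=0$ with $\kappa=k$. This completes the proof of Theorem 2.

**Model D: $k=2$ and $\nu=1$, uniformly in $L$.** Let $r=3$, keep the notation $\pi$ and $\Sigma$, and put

$$q=\pi\Sigma=x_1x_2+x_1x_3+x_2x_3,\qquad u_0=e^{q/10},\qquad u=u_0e^{\epsilon\Sigma}.$$

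This model is strongly hereditary and satisfies (C1) for $\epsilon\le1/10$. In what follows the implicit constants are absolute.

We have $E(qu_0)=\frac34(e^{0.3}-e^{-0.1})>0$, so $E(qu)$ is bounded away from zero for small $\epsilon$. Define

$$\eta_*(t)=-E(\Sigma ue^{-tu_0})/E(qu).$$

Because $u_0$ is even, $E(\Sigma ue^{-tu_0})=E\{\Sigma\sinh(\epsilon\Sigma)u_0e^{-tu_0}\}$. Hence $\eta_*$ and $\eta_*'$ are $O(\epsilon)$ on $[0,1]$. For $0<t_0\le1$ put

$$\eta(t)=\eta_*(t)\min(t/t_0,1),\qquad R=e^{-t}\{e^{-tu_0}+\eta(t)\pi\}.$$

Then

$$h_C=1+\frac{u_0e^{-tu_0}-\eta'(t)\pi}{e^{-tu_0}+\eta(t)\pi}-u,$$

and so $|h_C-1|\le M_3\epsilon/t_0$ for an absolute constant $M_3$.

Suppose first that $L_1\ge4M_3\epsilon$, and take $t_0=4M_3\epsilon/L_1$. Neither $R$ nor $\partial_tR$ has a component of order one. By permutation invariance, the order-one coefficients of $uR$ all equal

$$\tfrac13E(\Sigma uR)=\tfrac13e^{-t}\{\eta(t)-\eta_*(t)\}E(qu).$$

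This is zero for $t\ge t_0$ and $O(\epsilon)$ for $t<t_0$. Lemma 4 applies with $\kappa=2$ and $\iota=O(\epsilon^3/L_1)$.

If $L_1<4M_3\epsilon$, use the same $u$ with $h_C=1$. Then $f$ is within $O(\epsilon)$ of an even function of $x$, so $\iota=O(\epsilon^2)$.

Since $L\le KL_1$, in both cases $m_*\iota$ is bounded by a constant depending only on $K$. This proves Theorem 3(ii) for $k=2$. ∎

## Appendix 5: Proof of Theorem 4

Independently for each $j$, set $X_j=-\nu$ if $Z_j=-1$. If $Z_j=1$, set $X_j=1$ with probability $2\nu/(1+\nu)$, and $X_j=-\nu$ otherwise. Then $X$ has the law (9), and $E(Z_j\mid X_j)=X_j$. The $Z_j$ are independent given $X$, so $E(Y\mid X)=\varrho X^S$.

Choose $a\le\varrho$ as in Model B. Draw an independent exponential variable $V$ with rate 3, and put $\widetilde T=\min(V,1)$. If $V\ge1$, set $\delta=0$. Otherwise set $\delta=1$ with probability $(1+aY/\varrho)/3$. Given $X$, the density of an observed failure is $(1+aX^S)e^{-3t}$, and the probability of being at risk is $e^{-3t}$. This is exactly Model B on the covariates in $S$.

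For balanced covariates, first apply this map with $\nu=1/3$. Replace each $X_j$ by a pair of signs $(X_{j1},X_{j2})$, equal to $(1,1)$ if $X_j=1$ and uniform on the other three pairs otherwise. The resulting $2p$ signs are independent and balanced, and

$$X_j=(X_{j1}+X_{j2}+X_{j1}X_{j2})/3 .$$

Substitute this into Model B. Each nonempty product of the $2k$ active signs arises from exactly one term $\theta_BX^B$, and has coefficient $3^{-|B|}\theta_B\ne0$. The resulting model is therefore strongly hereditary of order $2k$. Its coefficients have the same $\ell_1$ norm as before, and its censoring mechanism is unchanged. ∎
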